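# Private data release for log-concave populations in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private synthetic data faces two barriers that are exponential in the dimension $d$. Accuracy for all Lipschitz queries needs exponentially many records, and the known algorithms for sparse Lipschitz queries need exponential time. We remove both barriers for records drawn from an arbitrary log-concave distribution on $[0,1]^d$. With sample size and run-time $\exp((\log d/\alpha)^{O(1)})/\epsilon$, our $\epsilon$-DP algorithm returns a generator within $\ell_\infty$-Wasserstein distance $\alpha$ of the population. This sample size is optimal up to the constant in the exponent. The proof shows that every isotropic log-concave distribution of polynomially bounded support, slightly blurred by Gaussian noise, can be learned in relative entropy in quasi-polynomial time.

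## 1 Introduction

A synthetic data set lets analysts ask new questions about sensitive records without spending further privacy budget. We require the release to be differentially private (DP) in the following sense.

**Definition 1** (Dwork et al., 2006). A randomized algorithm $\mathcal A$ is $\epsilon$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)$ for every event $E$ and all data sets $D,D'$ that differ in one record.

For records in $[0,1]^d$, a natural measure of utility is the Wasserstein distance $W_1$ for the $\ell_\infty$-metric. Its optimal rate is $(n\epsilon)^{-1/d}$ (Boedihardjo et al., 2024; He et al., 2023). To escape this rate, Donhauser et al. (2023) introduced the loss

$$\mathcal U_s(\mu,\mu')=\max_{S\subset[d],\,|S|=s}W_1(P^S_\#\mu,P^S_\#\mu')\le W_1(\mu,\mu'),$$

which compares only $s$-dimensional marginals. They attained the rate $(n\epsilon)^{-1/s}$, up to logarithms and a factor of order $d$, together with a private certificate for the loss.

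Their algorithm solves a linear program with exponentially many variables, and they leave efficient alternatives open. Some assumption on the data is unavoidable. If one-way functions exist, no polynomial-time algorithm preserves the two-way marginals of every data set (Ullman and Vadhan, 2011). The usual remedy is to reweight public data, but then accuracy depends on having public data that resembles the private records. We ask instead:

> *Is a shape constraint alone, with no public data and no parametric model, enough to generate private synthetic data in subexponential time?*

We show that log-concavity is enough. We assume no smoothness, strong convexity, sparsity or bound on the condition number, so the uniform distribution on any convex subset of the cube is allowed. The algorithm of Sections 2 and 3 runs in quasi-polynomial time. Moreover, Theorem 1 in Section 4 bounds the full distance $W_1$ to the population, and therefore covers all $s\le d$ at once. We know of no earlier algorithm for this class with subexponential run-time, private or not.

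Privacy does not depend on the assumption. Neither does the certificate, so a user learns whether the release was accurate even if the model is wrong.

### 1.1 Notation

We write $\mu_D$ for the empirical measure of $D$, $\gamma$ for the standard Gaussian measure in any dimension, and $G$ for an independent draw from $\gamma$. Log-concave measures may live on affine subspaces. *Isotropic* means centered with identity covariance. Throughout, $d\ge2$.

The Euclidean norm of a vector or tensor is $|\cdot|$. For a smooth map $F:\mathbb R^a\to\mathbb R^b$ we put

$$\|\nabla^jF\|=\sup_{|\theta|=1}|\nabla^j\langle\theta,F\rangle|.$$

This is the operator norm of $\nabla^jF:(\mathbb R^a)^{\otimes j}\to\mathbb R^b$ at a given point. The constants $c,C$ and those in $O(\cdot)$ are universal. Run-time counts elementary operations on reals and random draws.

## 2 Certified DP data generation from statistical queries

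Our learner sees the data only through *statistical queries*. A query is a function $\varphi(x,\omega)\in[-1,1]$ of a record $x$ and fresh randomness $\omega$. An answer has *tolerance* $\tau$ if it is within $\tau$ of the population mean of $\varphi$.

**Algorithm 1** (input $D\in([0,1]^d)^n$; parameters $\sigma,\epsilon,\delta,s$).

1. Add $\sigma U$ to each record, with independent $U$ uniform on $[-1,1]^d$. Estimate the mean and covariance by queries, and whiten the records.
2. Run Algorithm 2 on the whitened records to obtain a generator.
3. Undo the whitening and clip the generator's output to $[0,1]^d$. Call the resulting law $\hat\mu$, and draw $\hat D\sim\hat\mu^{\otimes n}$.
4. Return the generator, $\hat D$, and the certificate
$$\mathcal B=\mathcal U_s(\mu_D,\mu_{\hat D})+\mathrm{Lap}\Big(\frac2{n\epsilon}\Big)+\frac{2\log(1/\delta)}{n\epsilon}.$$

**Private answers.** The number of queries is fixed in advance. As in Blum et al. (2005), we answer them with noisy averages. Each query is clipped to $[-1,1]$, averaged over its own batch of $b$ records, and perturbed by $\mathrm{Lap}(4/(b\epsilon))$.

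**Lemma 1.** *Algorithm 1 is $\epsilon$-DP. For every $D$, with probability at least $1-\delta$,*

$$0\le \mathcal B-\mathcal U_s(\mu_D,\mu_{\hat D})\le 4\log(1/\delta)/(n\epsilon).$$

**Proof.** Each record enters at most one average, of sensitivity $2/b$, so Steps 1–3 are $\epsilon/2$-DP. Given $\hat D$, the loss has sensitivity $1/n$, so Step 4 is $\epsilon/2$-DP. The inequality is the Laplace tail bound. ∎

## 3 Instantiation of the learner for log-concave measures

Let $X\sim\nu$, where $\nu$ is isotropic and log-concave and $|X|\le R$. Necessarily $R\ge\sqrt d$. Given $\sigma,\eta\in(0,1/2]$, we want to learn the law of $X+\sigma G$ to relative entropy $\eta$.

**Noising process.** Let $Y_t$ be the Ornstein–Uhlenbeck process started at $X$. Its law $\nu_t$ is that of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$. Define

$$\lambda_t=\frac1{e^{2t}-1},\qquad \kappa_t=\sqrt{\lambda_t(1+\lambda_t)},\qquad f_t(y)=\kappa_t\,\mathbb E[X\mid Y_t=y].$$

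Run backwards in time, $Y$ is a diffusion with noise $\sqrt2\,dB$ and drift

$$v_t(y)=-(1+2\lambda_t)y+2f_t(y).\tag{1}$$

For $t<t'$ we use the operators

$$P_{t'-t}\phi(y)=\mathbb E[\phi(Y_{t'})\mid Y_t=y],\qquad Q_{t,t'}\phi(y)=\mathbb E[\phi(Y_t)\mid Y_{t'}=y].$$

They are mutually adjoint contractions between $L^2(\nu_{t'})$ and $L^2(\nu_t)$.

**Parameters.** With large integer constants $C_1,C_2,C_3$, chosen in this order, set

$$K=1+\sigma^{-2},\qquad m=\Big\lceil C_1\log\frac R{\sigma\eta}\Big\rceil,\qquad h=\frac1{100\,m^{10}K},\qquad \Delta=2^{-m}h,$$

$$p=\lceil (mK)^{C_2}\rceil,\qquad M=e^{p^4},\qquad k=p^{C_3}.$$

The time grid is $t_j=t_0+j\Delta$ for $0\le j\le N=\lceil m/\Delta\rceil$, where $t_0=\frac12\log(1+\sigma^2)$. Put $T=t_N\in[m,m+1]$. Then $e^{t_0}Y_{t_0}$ has the law of $X+\sigma G$, and $1+\lambda_t\le K$ for $t\ge t_0$.

**Codes.** Suppose we have estimates $\hat f_j$ of $f_{t_j}$ for $j>i$, and define $\hat v_j$ from them by (1). The *code* of the path from time $t_i$ on is $\Xi=(\xi_i,\dots,\xi_N)$, where

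$$\xi_N=Y_T,\qquad \xi_j=\frac{Y_{t_j}-Y_{t_{j+1}}-\Delta\,\hat v_{j+1}(Y_{t_{j+1}})}{\sqrt{2\Delta}}.\tag{2}$$

Solving (2) for $Y_T,Y_{t_{N-1}},\dots$ in turn recovers the path. We call this map the *decoder*.

**Extrapolated drift.** Let $H_t=P_hQ_{t,t+h}$. This Markov operator is self-adjoint on $L^2(\nu_t)$, with spectrum in $[0,1]$. The algorithm aims at

$$\bar f_t=\sum_{l=1}^m a_l\,H_t^{\,l^4}f_t,\qquad a_l=\prod_{j\in[m],\,j\ne l}\frac{j^4}{j^4-l^4}.\tag{3}$$

For $t>T-h$ we set $\bar f_t=0$ instead. Computing (3) only requires conditioning on $Y_{t+h}$, where a code is already available.

**Robust regression.** To regress a label $Z\in[-\frac12,\frac12]$ on a code $\Xi$, we minimize the convex function

$$\mathcal R(q,r)=\mathbb E\Big[\big((Z-q(\Xi))^2-r(\Xi)\big)_+\mathbf 1_{|\Xi|\le M}\Big]+M\,\mathbb E|r(G)|\tag{4}$$

to accuracy $e^{-p}$. Here $q,r$ are polynomials of degree at most $2k$ with $L^2(\gamma)$-norm at most $6\cdot3^k$. The result is $q$ clipped to $[-\frac12,\frac12]$, denoted $\bar q$. The polynomial $r$ absorbs the rare codes on which $q$ is huge.

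**Algorithm 2.** For $i=N,\dots,1$, put $t=t_i$. If $t>T-h$, set $\hat f_i=0$. Otherwise let $\Xi$ be the code from time $t+h$ on, and proceed as follows.

1. Set $Z_0=\kappa_tX$.
2. For $l=1,\dots,m^4$:
   - Regress each coordinate of $Z_{l-1}/(2KR)$ on $\Xi$. Collect the results in a vector $\bar q$.
   - Draw and store $\lceil e^p\rceil$ independent sequences $\omega$ of noise increments from time $t$ on. Let $\Xi(y,\omega)$ be the code obtained from $Y_t=y$ and the noise $\omega$.
   - Let $\phi_l(y)$ be the average of $2KR\,\bar q(\Xi(y,\omega))$ over the stored sequences. Set $Z_l=\phi_l(Y_t)$.
3. Set $\hat f_i=\sum_{l=1}^m a_l\phi_{l^4}$.

The generator decodes a standard Gaussian vector down to time $t_0$ and multiplies the result by $e^{t_0}$.

## 4 Statistical and computational rates for the utility loss

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\alpha\in(0,1/2]$, $\epsilon\in(0,1]$ and*

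$$n\epsilon\ \ge\ n_0:=\exp\big((\log(2d)/\alpha)^C\big).$$

*With suitable parameters, Algorithm 1 is $\epsilon$-DP and its Steps 1–3 take time at most $n_0n$. If the records are independent draws from any log-concave measure $\mu$ on $[0,1]^d$, then*

$$\mathbb E\,W_1(\mu,\hat\mu)\le\alpha.$$

*Moreover, for every $s\le d$,*

$$\mathbb E\,\mathcal U_s(\mu_D,\mu_{\hat D})\le\alpha+6n^{-1/(s+2)}+2\sqrt{s\log d/n}.\tag{5}$$

Appendix C derives Theorem 1 from the next statement, which is proved in Appendix B.

**Theorem 2.** *Let $\nu$ be isotropic, log-concave and supported in $\{|x|\le R\}$. Let $\sigma,\eta\in(0,1/2]$ and*

$$\mathcal T=\exp\big((\sigma^{-1}\log(R/\eta))^C\big).$$

*Given statistical queries to $\nu$ of tolerance $1/\mathcal T$, Algorithm 2 runs in time $\mathcal T$. Its generator takes time $\mathcal T$ per draw, and its law $\hat\nu$ satisfies*

$$\mathbb E\,\mathrm{KL}\big(\nu*N(0,\sigma^2I)\,\big\|\,\hat\nu\big)\le\eta.$$

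The accuracy has to appear in the exponent, as we show in Appendix D.

**Theorem 3.** *Let $d\ge C$ and $1/d\le\alpha\le c$. Any estimator with $\mathbb E\,W_1(\mu,\hat\mu)\le\alpha$ for all log-concave $\mu$ on $[0,1]^d$ needs $n\ge d^{\,c\alpha^{-1/5}}$ records, even without constraints on privacy or run-time.*

For constant $\epsilon$ and $\alpha$ in this range, the optimal sample size is therefore $\exp((\log d/\alpha)^{\Theta(1)})$.

**Open problem: polynomial time.** For fixed $\alpha$, our upper bound is quasi-polynomial in $d$ and our lower bound is polynomial. We do not know which is the truth.

**Proof sketch.** It is tempting to learn $f_t$ by polynomial regression on $Y_t$. However, log-concave measures can have exponential tails, under which the error of polynomial approximation decays only logarithmically in the degree (Lubinsky, 2007). We regress on the code instead. Outside a very rare event, its law is dominated by a multiple of $\gamma$ (Lemma 6). The regression target is very close to a smooth function of the code, with polylogarithmic bounds (Lemma 5). Polylogarithmic degree then gives error $e^{-p}$.

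Each stage lowers the noise level by $h$ and multiplies earlier errors by a polynomial in $d$. We can therefore afford only polylogarithmically many stages. With steps this long, replacing $f_t$ by $H_tf_t$ would cause a bias that grows like $\sqrt d$. The extrapolation (3) reduces the bias to an inverse polynomial and increases Lipschitz constants by a factor of at most four (Lemma 4).

The remaining bias is much larger than $e^{-p}$, but it does not compound. We analyze the decoder of the biased drift $\bar f_t$ itself, which inverts its own code exactly. Only the errors $\hat f_j-\bar f_{t_j}$ are amplified.

### 4.1 Further discussion

**Run-time complexity.** The certificate needs $\binom ds$ optimal transport computations on $n$ points. For polylogarithmic $s$ the whole of Algorithm 1 is thus quasi-polynomial. The exponent $C$ is large, and we make no claim of practicality.

**Local privacy.** Statistical queries can be answered under interactive local DP (Kasiviswanathan et al., 2011). Hence the generator can be learned without a trusted curator when $n\epsilon^2\ge n_0$.

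**Comparison with Donhauser et al. (2023).** Their guarantee holds for every data set, and for fixed $s$ it needs far fewer records than ours. In exchange for log-concavity and more records, we remove the exponential run-time and the restriction to sparse queries. For $s=d$ the comparison must be with the population, since $\mu_D$ itself can be at constant distance from $\mu$ unless $n$ is exponential in $d$.

## 5 Related work

The rate $n^{-1/d}$ can also be avoided through smooth queries (Ding et al., 2026), slicing (Rosenblatt et al., 2026) or low intrinsic dimension (He, 2026). Efficient algorithms are known for workloads of small treewidth (Ghazi et al., 2026) and for populations close to a known reference measure (Boedihardjo et al., 2023).

Estimating a log-concave density in Hellinger distance suffers from the curse of dimensionality (Kim and Samworth, 2016), so the blur in Theorem 2 is needed. Bizeul and Klartag (2025, 2027) study polynomial regression of Lipschitz functions under log-concave measures, and obtain the Gaussian approximation rate in the strongly log-concave case. The preprint arXiv:2612.27425 gives sample bounds for moment matching when all Gaussian tilts of the density have bounded covariance. Already for the isotropic simplex, that covariance bound grows polynomially with $d$.

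Our proof borrows several ideas.

- The reduction from sampling to drift estimation is that of Chen et al. (2023). Gatmiry et al. (2024) and Chen et al. (2024) combine it with polynomial regression to learn Gaussian mixtures. The former also use higher noise levels to prepare the regression at lower ones.
- Mikulincer and Shenfeld (2024) show that log-concave measures are images of Wiener measure under maps that are Lipschitz on average. Lemma 5 is a higher-order analogue for a perturbed drift.
- The operators $Q$ were studied by Klartag and Putterman (2021), and $H_t$ is the proximal sampler of Lee et al. (2021).
- Formula (3) is a Richardson extrapolation. Spreading its nodes to keep the weights small appears in Low et al. (2019).
- Lemma 7 controls outliers through a polynomial close to $1$, adapting an argument of Klivans et al. (2025) for Boolean functions.

## 6 Conclusion and future work

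For log-concave populations, private synthetic data needs neither exponentially many records nor exponential time. Beyond the question of polynomial time, it would be useful to handle mixtures of log-concave measures. It also remains open whether, for fixed $s$, the rate $n^{-1/s}$ can be attained efficiently on this class.

## A Estimates for the noising process

The only deep input is the following.

**Lemma 2** (Klartag and Lehec, 2022, main theorem and Section 5). *There is a universal $C_0\ge1$ such that the following holds with $\psi=(C_0\log 2d)^{C_0}$. Every isotropic log-concave measure on $\mathbb R^d$ has Poincaré constant at most $\psi$. If $X$ has such a law, with compact support, then*

$$\mathbb P\big(\|\mathrm{Cov}(X\mid X+\lambda^{-1/2}G)\|\ge2\big)\le e^{-1/(C_0\lambda)}\qquad\text{for }0<\lambda\le1/\psi.$$

The Poincaré constant is now known to be bounded (see Bizeul et al., 2026), but we do not need this. We take $C_2$ so large that $p$ exceeds any fixed power of $\psi,K,T,1/h$ that occurs below. Define $t_*$ by $\lambda_{t_*}=1/(C_0p)$, so that $e^{2t_*}=1+C_0p$.

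**Lemma 3.** *Let $0\le t<t'$ and $\lambda=\lambda_{t'-t}$. The law of $Y_t$ given $Y_{t'}=y$ has Poincaré constant at most $1/\lambda$. For scalar $\phi$ of at most linear growth and $j\ge1$,*

$$|\nabla^jQ_{t,t'}\phi(y)|\le j!\,(1+\lambda)^{j/2}\,\mathrm{Var}(\phi(Y_t)\mid Y_{t'}=y)^{1/2}.$$

*The same bound holds for $P_{t'-t}$, with the variance taken under its kernel.*

**Proof.** The conditional law $\pi$ is proportional to $e^{\kappa_{t'-t}\langle x,y\rangle-\lambda|x|^2/2}\nu_t(dx)$. It is $\lambda$-strongly log-concave, so the first claim is the Brascamp–Lieb inequality.

Let $A_j(x)$ be the $j$-th derivative of $e^{\langle\theta,x\rangle}/\int e^{\langle\theta,\cdot\rangle}d\pi$ at $\theta=0$. Then $A_0=1$, $\int A_j\,d\pi=0$ for $j\ge1$, and

$$\nabla^jQ_{t,t'}\phi(y)=\kappa_{t'-t}^{\,j}\int\phi A_j\,d\pi.$$

For a symmetric tensor $\mathsf S$ we have $\partial_a\langle \mathsf S,A_j\rangle=j\langle \mathsf S(e_a,\cdot),A_{j-1}\rangle$. Applying the Poincaré inequality $j$ times gives $\|\langle\mathsf S,A_j\rangle\|_{L^2(\pi)}\le j!\lambda^{-j/2}|\mathsf S|$. Cauchy–Schwarz proves the bound. The argument also applies to $\nu=\gamma$, where $Q_{t,t'}=P_{t'-t}$. ∎

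Let $t\ge t_0$. Since $\nabla f_t=\kappa_t^2\,\mathrm{Cov}(X\mid Y_t)$, Lemma 3 gives, for $j\ge1$,

$$|f_t|\le KR,\qquad 0\preceq\nabla f_t\preceq(1+\lambda_t)I,\qquad\|\nabla^jf_t\|\le j!K^{(j+1)/2},\tag{6}$$

$$\nabla v_t\preceq I,\qquad\|\nabla^jv_t\|\le2\,j!K^{(j+1)/2}.\tag{7}$$

By (7), the flow of the reversed diffusion over a time $h$ is $e^h$-Lipschitz for each realization of the noise. Also $\nabla P_h=e^{-h}P_h\nabla$. For smooth Lipschitz vector-valued $\phi$ we therefore have, pointwise,

$$\|\nabla Q_{t,t+h}\phi\|\le e^hQ_{t,t+h}\|\nabla\phi\|,\qquad\|\nabla H_t\phi\|\le H_t\|\nabla\phi\|.\tag{8}$$

We will also use $1+\lambda_h\le1/h$.

## B Proof of Theorem 2

### B.1 The extrapolated drift

**Lemma 4.** *Let $t\in[t_0,T]$.*

(a) *$\|f_t-\bar f_t\|_{L^2(\nu_t)}\le4KR^2\,2^{-m}$.*

(b) *$\|\nabla\bar f_t\|\le4K$, and $2\|\nabla^j\bar f_t\|\le j!\,h^{-j}$ for $j\ge2$.*

(c) *There is $w_t:\mathbb R^d\to[0,1]$ with $\int w_t\,d\nu_t\le e^{-p}$ and $|\nabla^jw_t|\le j!\,h^{-j}$ for $j\ge1$, such that*

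$$\|\nabla\bar f_t\|\le16\lambda_t+4\cdot\mathbf 1_{t<t_*}+8w_t.$$

**Proof.** If $t>T-h$, then $|f_t|\le Ke^{-t}R$, and all claims hold with $w_t=0$. Otherwise write $H=H_t$ and $Q=Q_{t,t+h}$. Factoring $j^4-l^4$ gives

$$|a_l|=\frac{2\,(m!)^2}{(m-l)!\,(m+l)!}\prod_{j\ne l}\frac{j^2}{j^2+l^2}\le2^{2-l},\qquad\text{so}\qquad\sum_l|a_l|\le4.$$

*(a)* Let $\Lambda=2m\sqrt K$. For a bounded smooth function $\phi$ with bounded derivatives, put

$$[\phi]_j=\max_{0\le i\le j}\Lambda^{-i}\|\nabla^i\phi\|_{L^2}.$$

Each $L^2$ norm is taken under $\nu_\tau$ at the time $\tau$ to which the function belongs.

The function $u_\tau=Q_{t,\tau}\phi$ solves $\partial_\tau u=\operatorname{tr}\nabla^2u+v_\tau\cdot\nabla u$. Its derivative $\nabla^ju$ solves the same equation with an added source $E_j$. For $j\le m$, the Leibniz rule and (7) give

$$\|E_j\|_{L^2}\le\sum_{i=1}^j\binom ji\,2\,i!K^{(i+1)/2}\|\nabla^{j-i+1}u_\tau\|_{L^2}\le4mK\Lambda^j[u_\tau]_j.$$

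Duhamel's formula and Gronwall's inequality yield $[u_\tau]_j\le e^{4mK(\tau-t)}[\phi]_j$, and hence

$$\|\nabla^jQ\phi-Q\nabla^j\phi\|_{L^2}\le(e^{4mKh}-1)\Lambda^j[\phi]_j.$$

Since $0\preceq I-H\preceq I$, Lemma 3 gives

$$\|(I-H)\phi\|_{L^2}^2\le\langle\phi,(I-H)\phi\rangle=\mathbb E\,\mathrm{Var}(\phi(Y_t)\mid Y_{t+h})\le4h\|\nabla\phi\|_{L^2}^2.$$

We insert both bounds into the identity

$$\nabla^j(I-H)\phi=(I-H)\nabla^j\phi+(1-e^{-jh})H\nabla^j\phi-e^{-jh}P_h(\nabla^jQ\phi-Q\nabla^j\phi).$$

For $j<m$ this gives

$$[(I-H)\phi]_j\le\big(2\sqrt h\Lambda+mh+e^{4mKh}-1\big)[\phi]_{j+1}\le5m\sqrt{hK}\,[\phi]_{j+1}=\frac{[\phi]_{j+1}}{2m^4}.$$

By (6), each coordinate $\phi$ of $f_t$ has $[\phi]_m\le KR$. Therefore

$$\|(I-H)^mf_t\|_{L^2}\le\sqrt d\,KR\,(2m^4)^{-m}.$$

The $a_l$ are the Lagrange weights for evaluating at $0$ from the nodes $l^4$. Hence $\chi(z)=1-\sum_la_lz^{l^4}$ vanishes to order $m$ at $z=1$. On $[0,1]$ we have $|\chi^{(m)}|\le4m^{4m}$, so $|\chi(z)|\le4m^{4m}(1-z)^m$. As $f_t-\bar f_t=\chi(H)f_t$ and $\sqrt d\le R$, the spectral theorem proves (a).

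*(b)* By (8),

$$\|\nabla\bar f_t\|\le\sum_l|a_l|\,H^{l^4}\|\nabla f_t\|\le4K.\tag{9}$$

Also by (8), $\bar f_t$ is $P_h$ applied to a $5K$-Lipschitz map. Lemma 3 gives $2\|\nabla^j\bar f_t\|\le10K\,j!\,h^{-j/2}$, which suffices because $10K\le1/h$.

*(c)* For $t\ge t_*$, let $\beta(y)$ be the indicator of $\|\mathrm{Cov}(X\mid Y_t=y)\|\ge2$. For $t<t_*$, let $\beta=0$. Lemma 2 gives $\int\beta\,d\nu_t\le e^{-p}$, and (6) gives

$$\|\nabla f_t\|\le4\lambda_t+\mathbf 1_{t<t_*}+2\beta.$$

Take $w_t=\frac14\sum_l|a_l|H^{l^4}\beta$ and apply (9). The integral bound holds because $H$ preserves $\nu_t$. The derivative bounds follow from Lemma 3, since $w_t$ is $P_h$ applied to a $[0,1]$-valued function. ∎

### B.2 Polynomial approximation in the code

In B.2–B.4 we fix one scalar regression of Algorithm 2, at time $t$, and condition on everything computed before it. Write $t+h=t_i$.

The label $Z\in[-\frac12,\frac12]$ is a function of $Y_0$ or of $Y_t$. By the Markov property,

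$$\mathbb E[Z\mid Y_\tau,\ \tau\ge t_i]=u(Y_{t_i})$$

for a function $u$ with $|u|\le\frac12$. Lemma 3 gives $|\nabla^ju|\le j!\,h^{-j}$.

Let $\bar\Xi$ be the code (2) formed with $\bar f_{t_j}$ in place of $\hat f_j$, and put

$$S=\Delta\sum_{j>i}\|\hat f_j-\bar f_{t_j}\|^2_{L^2(\nu_{t_j})}.$$

Then $\mathbb E|\Xi-\bar\Xi|^2=2S$.

**Lemma 5.** *There are a function $g$ with $|g|\le\frac12$ and polynomials $q_1,q_2$ of degree at most $k$, in the unit ball of $L^2(\gamma)$, such that*

$$\mathbb E\big(g(\Xi)-u(Y_{t_i})\big)^2\le p^C(S+e^{-p}),$$

$$\|q_1-g\|_{L^2(\gamma)}\le e^{-p}/M,\qquad\big\|q_2-\sqrt{1-g^2}\big\|_{L^2(\gamma)}\le e^{-p}/M.$$

**Proof.** The decoder for $\bar f$ is given by $F_N(\xi)=\xi_N$ and

$$F_j=\Gamma_{j+1}(F_{j+1})+\sqrt{2\Delta}\,\xi_j,\qquad\Gamma_j(y)=\big(1-\Delta(1+2\lambda_{t_j})\big)y+2\Delta\bar f_{t_j}(y).$$

It satisfies $F_j(\bar\Xi)=Y_{t_j}$ exactly. Let $J=2p^4$ and $A=32J$, and define

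$$V=\Delta\sum_{j>i}w_{t_j}\circ F_j,\qquad g=(u\circ F_i)\,e^{-AV}.$$

The factor $e^{-AV}$ damps the codes at which the decoder is badly conditioned.

*Majorants.* For a smooth map at a given point, put

$$\langle F\rangle_x=\sum_{l=1}^J\|\nabla^lF\|\,x^l/l!.$$

Operator norms multiply under tensor products. Faà di Bruno's formula therefore bounds $\langle\Phi\circ F\rangle_x$ by $\langle\Phi\rangle_{\langle F\rangle_x}$, coefficient by coefficient in $x$.

*The decoder.* Fix $\xi$. Since $\int_{t_0}^\infty\lambda_t\,dt=\frac12\log K$, Lemma 4(c) shows that along the decoded path

$$\prod_{j>i}\max(1,\|\nabla\Gamma_j\|)\le\Omega:=K^{16}e^{8t_*}e^{16V(\xi)}.$$

The map $F_{j+1}$ does not depend on $\xi_j$, so

$$\|\nabla F_j\|^2\le\|\nabla\Gamma_{j+1}\|^2\|\nabla F_{j+1}\|^2+2\Delta.$$

Thus $\|\nabla F_j\|\le\Omega\sqrt{1+2T}$. Let

$$z=\frac{h^2}{8\Omega T},\qquad x_0=\frac z{\Omega\sqrt{1+2T}}.$$

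We show by downward induction on $j$ that $\langle F_j\rangle_{x_0}\le2z$. The linear term is at most $z$. Let $\rho_j$ be the sum of the other terms, so $\rho_N=0$. By Lemma 4(b) and the induction hypothesis,

$$\rho_j\le\|\nabla\Gamma_{j+1}\|\rho_{j+1}+\Delta\sum_{l\ge2}(2z/h)^l\le\|\nabla\Gamma_{j+1}\|\rho_{j+1}+8\Delta z^2/h^2.$$

Unrolling gives $\rho_j\le8\Omega Tz^2/h^2=z$, as required.

*The function $g$.* At $x=x_0/A$ we have $\langle F_j\rangle_x\le2z/A$. Hence $\langle w_{t_j}\circ F_j\rangle_x$ and $\langle u\circ F_i\rangle_x$ are at most $4z/(Ah)\le h/(2AT)$. It follows that $\langle AV\rangle_x\le h/2$, and by the product rule

$$\langle g\rangle_x\le e^{-AV}\Big(\tfrac12(e^{h/2}-1)+\tfrac h2e^{h/2}\Big)\le\tfrac18e^{-AV}.$$

Now $1/x=\Theta e^{32V}$, where $1\le\Theta\le p^C$ does not depend on $\xi$. Since $A=32J$, we obtain at every point

$$|\nabla^lg|\le\tfrac18\,l!\,\Theta^l\qquad(1\le l\le J).\tag{10}$$

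In particular $g$ is $\Theta$-Lipschitz, so $\mathbb E(g(\Xi)-g(\bar\Xi))^2\le2\Theta^2S$. Moreover,

$$\mathbb E(g(\bar\Xi)-u(Y_{t_i}))^2\le A\,\mathbb EV(\bar\Xi)\le ATe^{-p}.$$

This proves the first claim.

*Polynomials.* By (10), $\langle g\rangle_{1/(2\Theta)}\le1/8$. By Cauchy's estimate, the $l$-th Taylor coefficient of $\sqrt{1-y^2}$ at any $|y|\le\frac12$ is at most $2\cdot4^l$ in absolute value. Hence $\langle\sqrt{1-g^2}\rangle_{1/(2\Theta)}\le2$. Both $g$ and $\sqrt{1-g^2}$ therefore have $J$-th derivative bounded by $2(2J\Theta)^J$.

For a function $\phi$ with Hermite components $\phi^{(l)}$,

$$\|\nabla^J\phi\|^2_{L^2(\gamma)}=\sum_l l(l-1)\cdots(l-J+1)\,\|\phi^{(l)}\|^2_{L^2(\gamma)}.$$

Choose $C_3$ so that $k\ge J+(6J\Theta)^2$, and let $q_1,q_2$ be the Hermite truncations at degree $k$. Their errors are at most $2\cdot3^{-J}\le e^{-p}/M$. ∎

### B.3 The law of the code

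**Lemma 6.** (a) *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le4S+3e^{-p}$ on which $|\Xi|\le M$, such that $\mathbb P(\mathcal G,\ \Xi\in\cdot\,)\le M\gamma(\cdot)$.*

(b) *$\mathrm{KL}(\mathrm{Law}(\Xi)\,\|\,\gamma)\le CTK^2R^4\,2^{-m}+2S$.*

*Both statements hold for the code from any grid time $t_i$ on.*

**Proof.** For $\tau\in[t_j,t_{j+1})$ with $j\ge i$, let

$$e_\tau=v_\tau(Y_\tau)-\hat v_{j+1}(Y_{t_{j+1}}).$$

Define $\bar e_\tau$ in the same way with $\bar f$ in place of $\hat f$. Both processes are adapted in reversed time. The code consists of $Y_T$ and the normalized grid increments of $B+\int e/\sqrt2$.

*Discretization.* The score $\mathfrak s_\tau(y)=(v_\tau(y)-y)/2$ of $\nu_\tau$ is $K$-Lipschitz by (6). For $\tau<\tau'$ it satisfies

$$\mathfrak s_{\tau'}(Y_{\tau'})=e^{\tau'-\tau}\,\mathbb E[\mathfrak s_\tau(Y_\tau)\mid Y_{\tau'}].$$

Let $\tau'-\tau\le\Delta$ and $l\ge2$. Comparing both sides with $\mathfrak s_\tau(Y_{\tau'})$ gives

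$$\|\mathfrak s_\tau(Y_\tau)-\mathfrak s_{\tau'}(Y_{\tau'})\|_{L^l}\le2K\|Y_\tau-Y_{\tau'}\|_{L^l}+2\Delta\|\mathfrak s_\tau(Y_\tau)\|_{L^l}\le CKR\sqrt{l\Delta}.$$

The same bound follows for $v$.

*Bias.* The function $|f_\tau-\bar f_\tau|$ is $5K$-Lipschitz, and its mean is at most $1$ by Lemma 4(a). The measure $\nu_\tau$ is isotropic and log-concave. By Lemma 2 and exponential concentration, the $L^p$ norm of this function is at most $CKp\sqrt\psi$. Altogether,

$$\|\bar e_\tau\|_{L^2}\le CKR^2\,2^{-m/2},\qquad\|\bar e_\tau\|_{L^p}\le CKp\sqrt\psi,\qquad\mathbb E\int|e-\bar e|^2=4S.\tag{11}$$

*Initial law.* Let $\varrho=d\nu_T/d\gamma$. Mehler's formula and $|X|\le R$ give

$$\mathbb E\varrho(Y_T)=\int\varrho^2d\gamma\le\exp(CR^2e^{-2T})\le2.\tag{12}$$

*(b)* The entropy bound for Brownian motion with an adapted drift (Lehec, 2013) states that

$$\mathrm{KL}(\mathrm{Law}(\Xi)\,\|\,\gamma)\le\mathrm{KL}(\nu_T\,\|\,\gamma)+\tfrac14\mathbb E\int|e|^2.$$

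Now apply (11), (12) and Jensen's inequality.

*(a)* By (11) and Minkowski's inequality, $(\int|\bar e|^2)^{1/2}$ has $L^p$ norm at most $CKp\sqrt{T\psi}\le p^2/10$. It thus exceeds $p^2/2$ with probability at most $e^{-p}$. Also $\int|e-\bar e|^2>1$ with probability at most $4S$. Outside these two events, $\int|e|^2<p^4$.

Let $e'$ equal $e$ until $\int|e|^2$ reaches $p^4$, and zero afterwards. Define $\tilde{\mathbb P}$ by

$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\varrho(Y_T)\exp\Big(\frac1{\sqrt2}\int e'\cdot dB+\frac14\int|e'|^2\Big).$$

By Girsanov's theorem, under $\tilde{\mathbb P}$ the variable $Y_T$ is standard Gaussian and $B+\int e'/\sqrt2$ is an independent Brownian motion. The displayed ratio has $\mathbb P$-expectation at most $2e^{p^4/2}$, so it exceeds $M$ with probability at most $e^{-p}$.

On the event that $\int|e|^2<p^4$ and the ratio is at most $M$, the law of $\Xi$ is bounded by $M\gamma$. Removing $\{|\Xi|>M\}$ from this event costs at most $d(N+1)/M\le e^{-p}$. ∎

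### B.4 The regression step

**Lemma 7.** *The result of the regression (4) satisfies*

$$\mathbb E\big(\bar q(\Xi)-u(Y_{t_i})\big)^2\le p^C(S+e^{-p}).$$

**Proof.** Write $\zeta=p^C(S+e^{-p})$ with $C$ from Lemma 5, and let $\mathcal R_0=\mathbb E(Z-u(Y_{t_i}))^2$. The code depends only on the path from time $t_i$ on. Hence for every bounded $\phi$,

$$\mathbb E(Z-\phi(\Xi))^2=\mathcal R_0+\mathbb E(\phi(\Xi)-u(Y_{t_i}))^2.\tag{13}$$

*Upper bound on the minimum.* Take

$$r_*=2(q_1^2+q_2^2-1).$$

By Gaussian hypercontractivity, $(q_1,r_*)$ is feasible. Since $g^2+(\sqrt{1-g^2})^2=1$, Lemma 5 and Cauchy–Schwarz give $M\,\mathbb E|r_*(G)|\le8e^{-p}$. At every point,

$$(Z-q_1)^2-r_*\le2Z^2+2\le3,$$

so $\mathcal G^c$ contributes $O(\zeta)$ to (4).

On $\mathcal G$ the integrand is at most $(Z-g)^2+2|q_1-g|+|q_1-g|^2+|r_*|$. By Lemmas 5 and 6(a), the last three terms contribute $O(e^{-p})$. With (13) we get $\mathcal R(q_1,r_*)\le\mathcal R_0+O(\zeta)$.

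*Lower bound for any pair.* Lemma 6(a) gives $\mathbb E[\mathbf 1_{\mathcal G}|r(\Xi)|]\le M\,\mathbb E|r(G)|$. Therefore

$$\mathcal R(q,r)\ge\mathbb E[\mathbf 1_{\mathcal G}(Z-q(\Xi))^2]\ge\mathbb E(Z-\bar q(\Xi))^2-\mathbb P(\mathcal G^c).$$

Applying this to the computed pair and using (13) proves the lemma. ∎

### B.5 Accuracy and run-time

**Accuracy.** Consider one pass of the outer loop at time $t$, and put $\phi_0=f_t$. Then

$$\mathbb E[Z_{l-1}\mid Y_{t+h}]=Q_{t,t+h}\phi_{l-1}(Y_{t+h})\qquad\text{for all }l\ge1.$$

Averaging over the stored noise estimates the conditional expectation given $Y_t$, with variance at most $(KR)^2e^{-p}$ per coordinate. Lemma 7 and Jensen's inequality give, conditionally on the past,

$$\mathbb E\|\phi_l-H_t\phi_{l-1}\|^2_{L^2(\nu_t)}\le(Rp)^C(S+e^{-p}).$$

Since $H_t$ is a contraction, these $L^2$ errors at most add up over the $m^4$ iterations. With $\mathcal E_j=\mathbb E\|\hat f_j-\bar f_{t_j}\|^2_{L^2(\nu_{t_j})}$ we obtain

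$$\mathcal E_i\le(Rp)^{C}\Big(e^{-p}+\max_{t_j>t_i+h}\mathcal E_j\Big),$$

where $C$ does not depend on $C_1,C_2,C_3$ and an empty maximum is zero. Also $\mathcal E_j=0$ for $t_j>T-h$.

The recursion has depth at most $T/h\le200\,m^{11}K$, and $\log R\le m$. For large $C_2$, therefore,

$$\max_j\mathcal E_j\le\exp\big(Cm^{11}K(m+\log p)-p\big)\le e^{-p/2}.$$

The learned decoder maps the code from time $t_0$ on to $Y_{t_0}$, and it maps a Gaussian vector to a rescaled draw from $\hat\nu$. Data processing and Lemma 6(b) give

$$\mathbb E\,\mathrm{KL}(\nu*N(0,\sigma^2I)\,\|\,\hat\nu)\le CTK^2R^4\,2^{-m}+2Te^{-p/2}\le\eta$$

when $C_1$ is large.

**Run-time.** Call a quantity *moderate* if it is at most $\exp(p^{O(1)})$.

Evaluating $\hat f_i$, or one of the functions $\phi_l$ built at time $t_i$, takes a moderate number of operations and of calls to functions $\hat f_j$ with $t_j>t_i+h$. This recursion has depth at most $T/h\le p$, so its total cost is moderate.

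In the Hermite basis, problem (4) has moderate dimension and diameter. Because of the cutoff $|\Xi|\le M$, the integrand of its first term has moderately bounded subgradients. After scaling, each coordinate of the expected subgradient is a statistical query. The second term does not involve the data. Restricting it to $|G|\le M$ changes it by far less than $e^{-p}$, and it can then be handled by queries in the same way.

Projected subgradient descent with inexact subgradients has error

$$O\big(\text{diameter}\times(\text{subgradient bound}/\sqrt{\text{steps}}+\text{subgradient error})\big);$$

see Feldman et al. (2017). A moderate number of steps with moderate inverse tolerance thus solves (4). There are at most $dNm^4$ regressions. Finally, $p\le(\sigma^{-1}\log(R/\eta))^{O(1)}$. This proves Theorem 2. ∎

## C Proof of Theorem 1

Privacy is Lemma 1. Set

$$\sigma=\frac{\alpha}{8\sqrt{2\log2d}},\qquad\eta=\frac{\alpha^2}8,\qquad R=\frac{4\sqrt d}\sigma.$$

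For $X_0\sim\mu$, the vector $X_0+\sigma U$ is log-concave. Let $\mathsf m$ be its mean and $\Sigma$ its covariance. Then $\Sigma\succeq\sigma^2I/3$ and $\Sigma_{aa}\le1$ for all $a$. Hence

$$X=\Sigma^{-1/2}(X_0+\sigma U-\mathsf m)$$

is isotropic and log-concave with $|X|\le R$. Let $\nu$ be its law, and take $\mathcal T$ from Theorem 2.

**Whitening.** Estimate $\mathsf m$ and $\Sigma$ entrywise to accuracy $\tau_0=(\sigma/d)^C/\mathcal T$. Raise any eigenvalue of the estimate that is below $\sigma^2/4$ to that value, so that the algorithm is defined on all inputs.

Given $X_0$, the exactly and the approximately whitened records are uniform on two parallelepipeds. In the coordinates of $U$, these differ by an affine map within $(d/\sigma)^{O(1)}\tau_0$ of the identity. Comparing volumes bounds their total variation distance by $(d/\sigma)^{O(1)}\tau_0\le1/(4\mathcal T)$. An answer of tolerance $1/(2\mathcal T)$ for the approximately whitened records is therefore a valid answer for $\nu$.

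**Sample size.** There are at most $n_1=\mathcal T+2d^2$ queries, each on a fresh batch. By the Hoeffding and Laplace tail bounds, all have the required accuracy with probability $1-\alpha/4$ once

$$n\epsilon\ge Cn_1\tau_0^{-2}\log(n_1/\alpha).$$

The right-hand side and the run-time per record are at most $\exp((\log(2d)/\alpha)^C)$.

**Utility.** Suppose all answers are accurate. By Theorem 2 and Pinsker's inequality, $\hat\nu$ is within expected total variation $\alpha/4$ of the law of $X+\sigma G$. Undoing the exact whitening sends $X+\sigma G$ to $X_0+\sigma U+\sigma\Sigma^{1/2}G$, and

$$\mathbb E\|\sigma U+\sigma\Sigma^{1/2}G\|_\infty\le\sigma\big(1+\sqrt{2\log2d}\big)\le\alpha/4.$$

Using the estimated whitening adds at most $(d/\sigma)^{O(1)}\tau_0\le\alpha/4$. Clipping does not increase the distance to $X_0$, and the cube has diameter one. Adding $\alpha/4$ for inaccurate answers gives $\mathbb E\,W_1(\mu,\hat\mu)\le\alpha$.

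For (5), split $[0,1]^s$ into $l^s$ equal cells with $l=\lfloor n^{1/(s+2)}\rfloor$. An empirical measure of $n$ points is then at expected distance at most $1/l+\sqrt{l^s/n}\le3n^{-1/(s+2)}$ from its population. By the bounded differences inequality, maximizing over at most $d^s$ marginals adds at most $\sqrt{s\log d/n}$. Apply this to both $D$ and $\hat D$ and use the triangle inequality. ∎

## D Proof of Theorem 3

The notation in this appendix is local. Let $r=\lfloor c_1\alpha^{-1/5}\rfloor$ for a small constant $c_1$, and let $b=\lfloor d/(r+1)\rfloor$. Under the hypotheses, $1\le r\le d^{1/5}$ and $b\ge d^{2/3}$. We use blocks of coordinates $x^1,\dots,x^r,y\in[0,1]^b$ and set the remaining coordinates to zero.

**Base measure.** Let $\pi$ have density proportional to $e^{-(x-1/2)^2}$ on $[0,1]$, and let $\varsigma^2$ be its variance. Put $z^j=(x^j-\frac12)/\varsigma$. Let $\mu_0$ be the product of copies of $\pi$, conditioned on the convex event that $|z^j|^2\le b$ for all $j$.

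The blocks are independent. By symmetry, $\mathbb E\,z^j(z^j)^\top=\varrho I$ with $\varrho\le1$. Before conditioning, $|z^j|^2$ has mean $b$ and variance $O(b)$, and it is at most $b$ with probability at least $1/3$. Hence $\varrho\ge1-C/\sqrt b$, and $\varrho^r\ge\frac12$.

**A log-concave family.** For a tensor $\theta\in(\mathbb R^b)^{\otimes(r+1)}$, define

$$F_\theta(x)=b^{-r/2}\,\theta(\cdot,z^1,\dots,z^r)\in\mathbb R^b,\qquad\frac{d\mu_\theta}{d\mu_0}=\prod_{i=1}^b\Big(1+\tau\big(y_i-\tfrac12\big)\sin F_{\theta,i}(x)\Big),$$

where $\tau=c/r^3$. Each $\mu_\theta$ is a probability measure with the same $x$-marginal as $\mu_0$, and $\mathrm{KL}(\mu_\theta\|\mu_0)\le b$.

Call $\theta$ *good* if $|\theta(u_0,\dots,u_r)|\le Cr\sqrt b$ for all unit vectors $u_j$. A standard Gaussian tensor is good with probability at least $\frac12$, by a union bound over nets of mesh $1/(2r+2)$. For good $\theta$ and any unit direction $u$, multilinearity gives, on the support of $\mu_0$,

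$$|\partial_uF_\theta|\le Cr^{3/2},\qquad\sum_i|\partial_u^2F_{\theta,i}|\le\sqrt b\,|\partial_u^2F_\theta|\le Cr^2.\tag{14}$$

The first and second partial derivatives of $(y,a)\mapsto\log(1+\tau(y-\frac12)\sin a)$ are $O(\tau)$. By (14), the Hessian of $\log(d\mu_\theta/d\mu_0)$ has norm at most $C\tau r^3\le1$. The potential of $\mu_0$ has Hessian $2I$, so $\mu_\theta$ is log-concave.

**Packing.** Let

$$\mathsf d(\theta,\theta')=\|\sin F_\theta-\sin F_{\theta'}\|_{L^2(\mu_0)}.$$

Since $\mathbb E|F_\theta|^2=b^{-r}\varrho^r|\theta|^2$, this is $b^{-r/2}$-Lipschitz in $\theta$. For Gaussian $\theta$ and fixed $x$, the variable $F_{\theta,i}(x)$ is centered normal with variance $v=\prod_j(|z^j|^2/b)\le1$. Its sine has variance $(1-e^{-2v})/2\ge0.4v$. Thus $\mathbb E\,\mathsf d(\theta,\theta')^2\ge0.2b$ for every fixed $\theta'$, and Gaussian concentration gives

$$\mathbb P\big(\mathsf d(\theta,\theta')\le\sqrt b/5\big)\le\exp(-cb^{r+1}).$$

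A greedy choice now yields at least $\frac12\exp(cb^{r+1})$ good tensors at pairwise $\mathsf d$-distance at least $\sqrt b/5$.

**Separation.** For two of these tensors, consider

$$\varphi(x,y)=\big\langle y-\tfrac12,\ \sin F_\theta(x)-\sin F_{\theta'}(x)\big\rangle.$$

Its means under $\mu_\theta$ and $\mu_{\theta'}$ differ by $\tau\varsigma^2\,\mathsf d(\theta,\theta')^2\ge c\tau b$. By (14), $|\nabla\varphi|\le Cr^{3/2}\sqrt b$ on the common convex support, which has dimension $(r+1)b$. So $\varphi$ is $Cr^2b$-Lipschitz for $\ell_\infty$ there, and

$$W_1(\mu_\theta,\mu_{\theta'})\ge cr^{-5}\ge8\alpha$$

if $c_1$ is small.

An estimator with expected error at most $\alpha$ therefore identifies $\theta$ with probability at least $3/4$. Fano's inequality gives $nb\ge cb^{r+1}$. Hence $n\ge cb^r\ge d^{r/2}$, which proves the theorem. ∎
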